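# Hausdorff dimension of the index set and the gap between second order optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local minimizers of $\max_{t\in T}f_t(x)-\langle v,x\rangle$ on $\mathbb R^n$. Here $T$ is a compact metric space, $f$ is upper semicontinuous in $t$ and $C^2$ in $x$, and its first two $x$-derivatives are Lipschitz in $t$. Suppose that $T$ has zero $(p+1)$-dimensional Hausdorff measure, where $p\ge0$ is an integer. For almost every $v$, every local minimizer then has a multiplier whose Lagrangian Hessian has at most $p$ nonpositive eigenvalues per supporting index on the associated critical subspace. In particular, if $T$ has zero length, the sufficient condition without an envelope term is necessary for almost every $v$. The factor $p$ is optimal whenever $p<\dim_HT<p+1$. For Euclidean index sets and derivatives that are Hölder of every exponent below one, we determine exactly when the bound holds.

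**Mathematics Subject Classification:** Primary 90C34, Secondary 90C46, 28A78, 52A20.

**Key words:** infsup-problem, second order optimality conditions, envelope-like effect, Hausdorff measure, mixed Monge–Ampère measure.

## 1. Introduction

Let $(T,\rho)$ be a nonempty compact metric space and let $f:T\times\mathbb R^n\to\mathbb R$. For $v\in\mathbb R^n$, Problem $(P_v)$ is

$$\text{minimize }\{F(x)-\langle v,x\rangle : x\in\mathbb R^n\},\qquad F(x)=\max_{t\in T}f_t(x).$$

By a *solution* we mean a local minimizer. Unless stated otherwise, we make two assumptions, in which primes denote derivatives in $x$.

(1) $f_t(x)$ is u.s.c. in $t$ and of class $C^2$ in $x$.

(2) $f_t'(x)$ and $f_t''(x)$ are Lipschitz in $t$, uniformly for $x$ in bounded sets.

Put $T(x)=\{t:f_t(x)=F(x)\}$. A *multiplier* at $x$ consists of a finite set $\tau\subset T(x)$ and numbers $\lambda_t>0$ $(t\in\tau)$ with $\sum\lambda_t=1$ and $\sum\lambda_tf_t'(x)=v$. It determines the quadratic form

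$$L^2(d)=\tfrac12\sum_{t\in\tau}\lambda_t\langle f_t''(x)d,d\rangle .$$

Oettli and Sach [14] gave second order conditions for an arbitrary compact index set. Their Theorem 4.1 says that at a solution, $L^2(d)\ge0$ for some multiplier whenever $d$ is *critical*, which means that for some $\delta>0$

$$f_t(x)+\delta\langle f_t'(x)-v,d\rangle\le F(x),\quad\forall t\in T. \tag{1.1}$$

Their Theorem 4.2 says that $x$ is a strict solution if $L^2(d)>0$ for some multiplier whenever $d\ne0$ is *weakly critical*, which means that

$$\langle f_t'(x)-v,d\rangle\le0,\quad\forall t\in T(x). \tag{1.2}$$

Inactive indices close to $T(x)$ can give $F$ curvature that $L^2$ does not register, so $L^2$ may be negative in weakly critical directions at a solution. This is Kawasaki's envelope-like effect [10]. We ask: *in how many independent directions can the sufficient condition fail at a typical solution, and what property of $T$ controls this number?*

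For finite smooth programs, Spingarn and Rockafellar [17] showed that the sufficient condition is generically necessary. For smooth index sets and data smooth in $t$, the reduction approach of Hettich and Jongen [7] expresses the missing curvature through derivatives in $t$; see also [16] and, for genericity, [9]. In that approach, a nondegenerate active index in a $p$-dimensional manifold contributes a form of rank at most $p$. Abstract curvature terms are treated in [2], and generic conditions for semialgebraic problems in [4]. For maximum functions without such structure, Drusvyatskiy and Lewis [5] proved first order nondegeneracy for almost every $v$. We know of no earlier bound on the envelope-like effect in terms of the metric size of $T$.

We prove that, for almost every $v$, the number in question is at most $\lfloor\dim_HT\rfloor\cdot|\tau|$ for a suitable multiplier. No differentiability in $t$ is needed, and $T(x)$ may be infinite. The main point is that the integer part is taken separately for each index. If $T$ is the middle-thirds Cantor set, the $l$-tuples of indices form a set of dimension $l\log2/\log3$, which is large for large $l$. Nevertheless, for almost every $v$ the sufficient condition holds at every solution, whatever $n$ is. Unlike [14], we work only in finite dimensions.

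Section 2 proves a rank estimate for strongly convex programs. Section 3 derives the main theorem and its version for inequality constraints, and Section 4 proves the converse statements. Section 5 contains applications to arbitrary compact metric index sets and to convex bodies, followed by two examples. Two auxiliary facts of convex analysis are proved in the Appendix.

We write $\operatorname{vol}$ for Lebesgue measure, $\mathcal H^s$ for $s$-dimensional Hausdorff measure, and $|\tau|$ for the cardinality of $\tau$. The symbols co and ri stand for convex hull and relative interior. Symmetric matrices are ordered as quadratic forms.

## 2. A rank estimate for strongly convex programs

It is useful to let the dimension vary over $T$.

**Definition 2.1.** A *dimension bound* is a Borel function $m:T\to\{0,1,\dots,n\}$ such that

$$\mathcal H^{p+1}(\{t:m(t)=p\})=0\quad\text{for }p=0,\dots,n-1 .$$

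For instance, if $\mathcal H^{p+1}(T)=0$, then $m\equiv\min\{p,n\}$ is a dimension bound.

We use the following facts from [3, Lemma 4.1 and Theorem 4.3]. For a convex function $u:\mathbb R^n\to\mathbb R$, the formula $M(u;\Omega)=\operatorname{vol}\partial u(\Omega)$ defines a Radon measure. For any $n$ such functions there is a nonnegative Radon measure $M(u_1,\dots,u_n;\cdot)$, their *mixed Monge–Ampère measure*. It is symmetric, is additive and positively homogeneous in each entry, and satisfies $M(u,\dots,u;\cdot)=M(u;\cdot)$. The notation $u[l]$ means that the entry $u$ occurs $l$ times.

The next two lemmas are real versions of familiar tools of pluripotential theory, the Chern–Levine–Nirenberg inequality and the Bedford–Taylor comparison argument. Their proofs are in the Appendix. In both, all functions are finite and convex on $\mathbb R^n$, and $\Omega$ is a Borel set.

**Lemma 2.1.** *If all vectors in $\partial u_i(\Omega)$ have norm at most $\ell_i$, where $\ell_i>0$, then*

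$$M(u_1,\dots,u_n;\Omega)\le c_n\ell_1\cdots\ell_n,$$

*where $c_n$ depends only on $n$.*

**Lemma 2.2.** *If $u\le\tilde u$ on $\mathbb R^n$ and $u=\tilde u$ on $\Omega$, then*

$$M(u,u_2,\dots,u_n;\Omega)\le M(\tilde u,u_2,\dots,u_n;\Omega).$$

For the rest of this section, $g$ is a family satisfying (1) such that, for some constant $K\ge1$ and all $s,t,x$,

$$I\le g_t''(x)\le KI,\qquad |g_s'(x)-g_t'(x)|+\|g_s''(x)-g_t''(x)\|\le\rho(s,t). \tag{2.1}$$

Let $G=\max_tg_t$, and let $T(x)$ denote the active set of this family. By the formula for the subdifferential of a maximum [8, Section 4.2],

$$\partial G(x)=\operatorname{co}\{g_t'(x):t\in T(x)\}. \tag{2.2}$$

Since $G$ is strongly convex, its conjugate $G^*$ is finite and has a Lipschitz gradient $\xi$. Moreover, $x=\xi(w)$ if and only if $w\in\partial G(x)$. The derivative $B=\xi'(w)$ exists for almost every $w$, and it is symmetric and positive semidefinite wherever it exists.

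**Lemma 2.3.** *Let $\xi$ be differentiable at $w$ and let $x=\xi(w)$. Suppose that $t_0,\dots,t_k\in T(x)$ and*

$$w=\sum_{i=0}^k\lambda_ig_{t_i}'(x),\qquad\lambda_i\ge0,\qquad\sum_{i=0}^k\lambda_i=1. \tag{2.3}$$

*Put $H=\sum\lambda_ig_{t_i}''(x)$. Then $B\le H^{-1}$, and $B(g_t'(x)-w)=0$ for all $t\in T(x)$.*

Proof. The function $\bar g=\sum\lambda_ig_{t_i}$ satisfies $\bar g\le G$, $\bar g(x)=G(x)$ and $\bar g'(x)=w$. Hence $G^*\le\bar g^*$, with equality at $w$. The Hessian of $\bar g^*$ at $w$ is $H^{-1}$, which gives the first assertion. The second holds because $\xi$ is constant on the segment from $w$ to $g_t'(x)$. ∎

**Theorem 2.1.** *Let $m$ be a dimension bound, and let $t_0,\dots,t_k:\mathbb R^n\to T$ be Borel maps with $t_i(x)\in T(x)$. Then almost every $w$ has the following property. Put $x=\xi(w)$ and $t_i=t_i(x)$. If the vectors $g_{t_i}'(x)$ are affinely independent and (2.3) holds, then*

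$$\operatorname{rank}(I-HB)\le k+\sum_{i=0}^km(t_i). \tag{2.4}$$

Proof. By countable additivity we may restrict $x$ to a nonempty Borel set $\Sigma\subset\{|x|\le R\}$ on which the vectors $g'_{t_i(x)}(x)$ are affinely independent and each $m(t_i(x))$ has a constant value $m_i$. Put $q=k+\sum m_i$. We may assume $q<n$. Then $m_i<n$, and so $\mathcal H^{m_i+1}(t_i(\Sigma))=0$.

The matrix $HB$ is similar to $H^{1/2}BH^{1/2}$. By Lemma 2.3 it is diagonalizable with eigenvalues in $[0,1]$, and the rank in (2.4) is the number of eigenvalues below $1$.

Fix $\gamma>0$. Let $E$ be the set of differentiability points $w$ of $\xi$ such that $\xi(w)\in\Sigma$, (2.3) is solvable, and $HB$ has at least $q+1$ eigenvalues not exceeding $1-\gamma$. This set is Borel, and the coefficients $\lambda_i(w)$ are unique and Borel on it. It suffices to prove that $\operatorname{vol}E=0$.

Take $\mu_0,\dots,\mu_k\ge0$ with $\varepsilon:=1-\sum\mu_i>0$, and put

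$$E^\mu=\{w\in E:\lambda_i(w)\ge\mu_i\text{ for all }i\}.$$

We shall show that

$$\operatorname{vol}E^\mu\le C\varepsilon^{k+1}. \tag{2.5}$$

Here and below, $C$ denotes constants independent of $\mu$ and of the number $\eta$ introduced next.

*Step 1: covering the index set.* Let $0<\eta<1$. For each $i$, cover $t_i(\Sigma)$ by nonempty compact sets $S_{ij}\subset T$ $(j=1,2,\dots)$ and choose $r_{ij}>0$ so that

$$\operatorname{diam}S_{ij}\le r_{ij},\qquad\sum_jr_{ij}^{\,m_i+1}<\eta .$$

Pick $s_{ij}\in S_{ij}$ and define

$$h_{ij}(x)=g_{s_{ij}}(x)-\tfrac12r_{ij}|x|^2,\qquad u_{ij}=\max_{t\in S_{ij}}(g_t-h_{ij}).$$

Since $r_{ij}<1$, (2.1) gives

$$0\le h_{ij}''\le g_t'',\quad\forall t\in S_{ij}. \tag{2.6}$$

Thus $h_{ij}$ and $u_{ij}$ are convex. By (2.1) and the analogue of (2.2), the subgradients of $u_{ij}$ on $\Sigma$ have norm at most $(1+R)r_{ij}$. Lemma 2.1 yields

$$M(u_{ij}[m_i+1],G[n-m_i-1];\Sigma)\le Cr_{ij}^{\,m_i+1}. \tag{2.7}$$

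For $J=(j_0,\dots,j_k)$, let $\Sigma_J$ be the set of $x\in\Sigma$ such that, for each $i$, the least $j$ with $t_i(x)\in S_{ij}$ is $j_i$. These sets form a countable Borel partition of $\Sigma$. When $J$ is fixed, we write $u_i=u_{ij_i}$, $h_i=h_{ij_i}$ and

$$\varphi_J=\varepsilon G+\sum_i\mu_iu_i .$$

*Step 2: an upper estimate.* We have $u_i+h_i\le G$, with equality on $\Sigma_J$. By additivity and Lemma 2.2, replacing an entry $u_i$ by $G$ does not decrease a mixed measure of $\Sigma_J$.

Expand $M(\varphi_J;\Sigma_J)$ into $(k+2)^n$ terms of the form

$$\varepsilon^l\mu_0^{\alpha_0}\cdots\mu_k^{\alpha_k}\,M(G[l],u_0[\alpha_0],\dots,u_k[\alpha_k];\Sigma_J),\qquad l+\sum\alpha_i=n .$$

If $\alpha_i\le m_i$ for all $i$, then $l\ge n-q+k$, and the term is at most $\varepsilon^{n-q+k}M(G;\Sigma_J)$. If $\alpha_i>m_i$ for some $i$, the term is at most $M(u_i[m_i+1],G[n-m_i-1];\Sigma_J)$.

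For fixed $i$ and $j$, the sets $\Sigma_J$ with $j_i=j$ are disjoint subsets of $\Sigma$. Summing over $J$ and using (2.7), we obtain

$$\sum_JM(\varphi_J;\Sigma_J)\le C(\varepsilon^{n-q+k}+\eta). \tag{2.8}$$

*Step 3: a lower estimate.* Fix $J$. Put $E_J=\{w\in E^\mu:\xi(w)\in\Sigma_J\}$ and $h=\sum\mu_ih_i$, and consider the Lipschitz map

$$\Phi(w)=w-h'(\xi(w)).$$

Let $w\in E_J$ and $x=\xi(w)$. The index $t_i=t_i(x)$ attains the maximum defining $u_i(x)$. The numbers $\lambda_i-\mu_i$ are nonnegative and have sum $\varepsilon$. Therefore

$$\Phi(w)=\sum_i(\lambda_i-\mu_i)g_{t_i}'(x)+\sum_i\mu_i(g_{t_i}-h_i)'(x)\in\partial\varphi_J(x). \tag{2.9}$$

Since $\varphi_J$ is strictly convex, $\Phi(w)$ determines $x$, and hence also $w=\Phi(w)+h'(x)$. So $\Phi$ is injective on $E_J$.

By (2.6) and (2.1),

$$h''(x)\le\sum_i\mu_ig_{t_i}''(x)\le H-\varepsilon I\le(1-\varepsilon/K)H .$$

The matrix $P=B^{1/2}HB^{1/2}$ has the same eigenvalues as $HB$. For $0\le\sigma\le1$ we have $1-(1-\varepsilon/K)\sigma\ge\max\{1-\sigma,\varepsilon/K\}$. Consequently

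$$\det\Phi'(w)=\det\big(I-B^{1/2}h''(x)B^{1/2}\big)\ge\det\big(I-(1-\varepsilon/K)P\big)\ge\gamma^{q+1}(\varepsilon/K)^{n-q-1}.$$

The area formula [6, 3.2.3] and (2.9) now give

$$\gamma^{q+1}(\varepsilon/K)^{n-q-1}\operatorname{vol}E_J\le\operatorname{vol}\Phi(E_J)\le M(\varphi_J;\Sigma_J).$$

Sum over $J$, apply (2.8) and let $\eta\to0$. This proves (2.5).

*Step 4: conclusion.* Let $N>k+1$ be an integer. For $w\in E$ we have $\sum\lfloor N\lambda_i(w)\rfloor>N-k-1$. Hence $w\in E^\mu$ for some $\mu$ such that the numbers $N\mu_i$ are nonnegative integers with sum $N-k-1$. There are at most $N^k$ such vectors $\mu$, and each has $\varepsilon=(k+1)/N$. By (2.5),

$$\operatorname{vol}E\le C(k+1)^{k+1}N^{-1}.$$

Letting $N\to\infty$ completes the proof. ∎

## 3. Second order conditions for almost every tilt

We return to a family $f$ satisfying (1) and (2).

**Definition 3.1.** A multiplier $(\tau,\lambda)$ at $x$ is *basic* if the vectors $f_t'(x)$ $(t\in\tau)$ are affinely independent. Its *critical subspace* is

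$$U_\tau=\{d:\langle f_t'(x)-v,d\rangle=0,\ \forall t\in\tau\}.$$

Its *defect* $\operatorname{def}(\tau,\lambda)$ is the number of nonpositive eigenvalues of $L^2$ restricted to $U_\tau$, counted with multiplicity.

For a basic multiplier, $|\tau|\le n+1$ and $\dim U_\tau=n+1-|\tau|$. Every weakly critical direction lies in $U_\tau$, because all $\lambda_t$ are positive. Thus defect zero implies the sufficient condition of [14], with one multiplier serving all directions.

**Theorem 3.1.** *Assume (1) and (2), and let $m$ be a dimension bound. For almost every $v$, every solution $x$ of $(P_v)$ has a basic multiplier such that*

$$\operatorname{def}(\tau,\lambda)\le\sum_{t\in\tau}m(t). \tag{3.1}$$

*It can be chosen so that each $f_t'(x)$ $(t\in\tau)$ is an extreme point of $\operatorname{co}\{f_s'(x):s\in T(x)\}$.*

Proof. We reduce to the convex case by adding a quadratic, as in [5]. It suffices to treat solutions with $|x|<R$ for a fixed $R$. Choose a smooth compactly supported function $\chi$ equal to $1$ on $\{|x|\le R\}$, and put

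$$\tilde f_t(x)=f_t(0)+\chi(x)\big(f_t(x)-f_t(0)\big),\qquad g_t(x)=\tilde f_t(x)+\tfrac c2|x|^2. \tag{3.2}$$

The first two derivatives of $\tilde f_t$ are bounded and Lipschitz in $t$, uniformly on $\mathbb R^n$. Hence (2.1) holds for a large $c>0$, after $\rho$ is multiplied by a constant. The active sets of $f$ and $g$ agree for $|x|<R$. We use the notation of Section 2.

We first construct countably many selections of active indices. The function $g_t(x)-g_t(0)$ is jointly continuous, so $g$ is jointly u.s.c. and $T(\cdot)$ has a closed graph. For each $b\in\mathbb Q^n$, the measurable maximum theorem [1, Theorem 18.19] gives a Borel map $t^b$ such that $t^b(x)$ maximizes $|g_t'(x)-b|$ over $T(x)$. By (2.2), the vector

$$a^b(x)=g'_{t^b(x)}(x)$$

is a farthest point of $\partial G(x)$ from $b$. It is therefore an extreme point of $\partial G(x)$.

The set $D(x)=\operatorname{co}\{a^b(x):b\in\mathbb Q^n\}$ is dense in $\partial G(x)$. Otherwise a hyperplane would strictly separate some $a\in\partial G(x)$ from the compact set $\overline{D(x)}$. A large ball with rational centre $b$ would then contain $\overline{D(x)}$ but not $a$, contrary to the choice of $a^b(x)$. By [15, Theorem 6.3],

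$$\operatorname{ri}\partial G(x)\subset D(x). \tag{3.3}$$

The union of the relative boundaries of all subdifferentials of a convex function on $\mathbb R^n$ is Lebesgue null. This is [5, Theorem 3.3], which rests on a theorem of Larman [12]. Hence there is a null set $Z$ such that, for $w\notin Z$,

- $\xi$ is differentiable at $w$;
- $w\in\operatorname{ri}\partial G(\xi(w))$;
- the conclusion of Theorem 2.1 holds for every finite list of the maps $t^b$.

The map $\Psi(w)=w-c\,\xi(w)$ is Lipschitz. By the area formula, the set

$$V=\Psi(Z)\cup\Psi(\{w\notin Z:\det\Psi'(w)=0\})$$

is null.

Let $v\notin V$, and let $x$ be a solution of $(P_v)$ with $|x|<R$. Put $w=v+cx$. For $y$ near $x$,

$$G(y)\ge G(x)+\langle w,y-x\rangle+\tfrac c2|y-x|^2. \tag{3.4}$$

Thus $x=\xi(w)$ and $v=\Psi(w)$. It follows that $w\notin Z$ and that $\Psi'(w)=I-cB$ is invertible. For small $e$, apply (3.4) with $y=\xi(w+e)$ to get

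$$G^*(w+e)-G^*(w)-\langle e,x\rangle\le\langle e,y-x\rangle-\tfrac c2|y-x|^2\le\tfrac1{2c}|e|^2 .$$

So $cB\le I$, and the invertible matrix $I-cB$ is positive definite.

By (3.3) and Carathéodory's theorem, $w$ is a convex combination, with positive coefficients, of affinely independent vectors $a^{b_0}(x),\dots,a^{b_k}(x)$. Since $g_t'(x)-w=f_t'(x)-v$, this gives a basic multiplier with $\tau=\{t^{b_0}(x),\dots,t^{b_k}(x)\}$. It has the required extremality property.

Let $H=\sum_{t\in\tau}\lambda_tg_t''(x)$ and $Y=\ker(I-HB)$. The map $B$ is injective on $Y$, so by Theorem 2.1 the subspace $W=BY$ satisfies

$$\dim W\ge n-k-\sum_{t\in\tau}m(t).$$

By Lemma 2.3 and the symmetry of $B$, we have $W\subset U_\tau$. If $d=Be\ne0$ with $e\in Y$, then $Hd=e$, and

$$2L^2(d)=\langle Hd,d\rangle-c|d|^2=\langle e,Be\rangle-c|Be|^2=\big\langle(I-cB)B^{1/2}e,B^{1/2}e\big\rangle>0 .$$

Thus $L^2$ is positive definite on $W$. Since $\dim U_\tau=n-k$, inequality (3.1) follows. ∎

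**Corollary 3.1.** *Assume (1), (2) and $\mathcal H^1(T)=0$. For almost every $v$, the following are equivalent for all $x$:*

*(a) $x$ is a solution of $(P_v)$;*

*(b) $x$ has a basic multiplier of defect zero;*

*(c) $x$ is a strict local minimizer of $\max_{t\in\tau}f_t-\langle v,\cdot\rangle$ for some nonempty $\tau\subset T(x)$ with $|\tau|\le n+1$.*

Proof. Theorem 3.1 with $m\equiv0$ shows that (a) implies (b). The sufficient condition [14, Theorem 4.2], applied to the finite index set $\tau$, shows that (b) implies (c). Finally, (c) implies (a) because $F\ge\max_{t\in\tau}f_t$, with equality at $x$. ∎

**Remark 3.1.** Statement (c) is a nonconvex counterpart of Levin's reduction of convex problems to $n+1$ indices by Helly's theorem [13].

Next let $\varphi\in C^2(\mathbb R^n)$, and consider Problem $(Q_v)$:

$$\text{minimize }\{\varphi(x)-\langle v,x\rangle:f_t(x)\le0,\ \forall t\in T\}.$$

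Call a feasible point $x$ *regular* if there is a vector $e$ with $\langle f_t'(x),e\rangle<0$ whenever $f_t(x)=0$. This is the Mangasarian–Fromovitz condition.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, the following holds for almost every $v$. At every regular solution $x$ of $(Q_v)$ there are a finite, possibly empty, set $\tau\subset\{t:f_t(x)=0\}$ and numbers $\lambda_t>0$ such that:*

*(a) the vectors $f_t'(x)$ $(t\in\tau)$ are linearly independent, and $\varphi'(x)+\sum\lambda_tf_t'(x)=v$;*

*(b) the form $\varphi''(x)+\sum\lambda_tf_t''(x)$ has at most $\sum_{t\in\tau}m(t)$ nonpositive eigenvalues on $\{d:\langle f_t'(x),d\rangle=0,\ \forall t\in\tau\}$.*

Proof. Add an isolated point $*$ to $T$, with $f_*=0$ and $m(*)=0$. Discard the exceptional sets given by Theorem 3.1 for the families $\varphi+Nf_t$ $(t\in T\cup\{*\})$, $N=1,2,\dots$

Let $x$ be a regular solution. Scale $e$ so that $\langle f_t'(x),e\rangle\le-2$ on the compact set $T_0=\{t\in T:f_t(x)=0\}$. There is an open set $O\supset T_0$ in $T$ such that, for all $y$ near $x$, we have $\langle f_t'(y),e\rangle\le-1$ for $t\in O$ and $f_t(y)<0$ for $t\in T\setminus O$.

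Put $F_+=\max\{F,0\}$. Then $y+F_+(y)e$ is feasible for $y$ near $x$. Since $\varphi$ is locally Lipschitz, $x$ is a local minimizer of $\varphi+NF_+-\langle v,\cdot\rangle$ for all large $N$.

Theorem 3.1 gives a basic multiplier $(\tau',\lambda')$ for this problem, with $\tau'\subset T_0\cup\{*\}$. If $*\notin\tau'$, then $\langle v-\varphi'(x),e\rangle\le-2N$, which is false for large $N$. So we may assume $*\in\tau'$. Then $\tau=\tau'\setminus\{*\}$ and $\lambda_t=N\lambda_t'$ have the stated properties. ∎

## 4. Sharpness

**Definition 4.1.** Let $\kappa\ge0$. A family $f$ has *typical defect at most $\kappa$* if, for almost every $v$, every solution of $(P_v)$ has a basic multiplier with $\operatorname{def}(\tau,\lambda)\le\kappa|\tau|$.

**Theorem 4.1.** *Let $p,l\ge1$ be integers, and let $\phi:T\to\mathbb R^p$ be continuous with $\operatorname{vol}\phi(T)>0$. Put $n=pl+l-1$. There is a family $f$ of quadratic polynomials on $\mathbb R^n$, whose coefficients are Lipschitz functions of $\phi(t)$, with the following property. For all $v$ in a set of positive measure, $(P_v)$ has a solution at which every basic multiplier has $|\tau|=l$ and defect $pl$.*

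Proof. It suffices to construct the family on the index set $A=\phi(T)$ and compose it with $\phi$. Choose disjoint compact sets $A_1,\dots,A_l\subset A$ of positive measure. Choose Lipschitz functions $\chi_i$ on $A$ equal to $1$ on $A_i$ and to $0$ on $A_j$ for $j\ne i$.

Write $x=(y_1,\dots,y_l,z_1,\dots,z_{l-1})$ with $y_i\in\mathbb R^p$ and $z_i\in\mathbb R$, and put $z_l=0$. Define

$$f_a(x)=\sum_{i=1}^l\chi_i(a)\Big(z_i+\tfrac14|y_i|^2-\tfrac12|y_i-a|^2\Big)-N\operatorname{dist}\Big(a,\bigcup_iA_i\Big).$$

For $a_i\in A_i$, let $\bar x$ be the point with $y_i=a_i$ and $z_i=\frac14(|a_l|^2-|a_i|^2)$. All such points lie in one open ball. Take $N$ larger than the Lipschitz constant in $a$ of the sum above, for $x$ in this ball. Then only indices in $\bigcup A_i$ are active in the ball, and there

$$F=\max_iF_i,\qquad F_i(x)=z_i+\tfrac14|y_i|^2-\tfrac12\operatorname{dist}(y_i,A_i)^2 .$$

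At $\bar x$ all the $F_i$ are equal, and the active set is $\{a_1,\dots,a_l\}$.

Now let each $a_i\in A_i$ be a Lebesgue density point of $A_i$, and let $\lambda_i>0$ with $\sum\lambda_i=1$. Put

$$v=\sum_i\lambda_if_{a_i}'(\bar x)=\big(\tfrac12\lambda_1a_1,\dots,\tfrac12\lambda_la_l,\lambda_1,\dots,\lambda_{l-1}\big).$$

By Fubini's theorem these vectors form a set of positive measure. From $F\ge\sum\lambda_iF_i$ we obtain

$$F(x)-F(\bar x)-\langle v,x-\bar x\rangle\ge\sum_i\lambda_i\Big(\tfrac14|y_i-a_i|^2-\tfrac12\operatorname{dist}(y_i,A_i)^2\Big).$$

At a density point, $\operatorname{dist}(y_i,A_i)=o(|y_i-a_i|)$. Hence $\bar x$ is a solution of $(P_v)$.

The $z$-components show that the $l$ active gradients are affinely independent, so $\lambda$ is the only multiplier. Its critical subspace has dimension $pl$, and a vector $d$ in it is determined by its $y$-components $d_1,\dots,d_l$. Since $L^2(d)=-\frac14\sum\lambda_i|d_i|^2$, the defect is $pl$. ∎

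In this example all vectors of $U_\tau$ satisfy (1.2). Thus the sufficient condition of [14] fails even when the multiplier is allowed to depend on the direction.

**Corollary 4.1.** *Consider all families satisfying (1) and (2), in all dimensions $n$.*

*(a) If $\dim_HT$ is finite and not an integer, the least $\kappa$ such that all these families have typical defect at most $\kappa$ is $\lfloor\dim_HT\rfloor$.*

*(b) If $T\subset\mathbb R$ carries the usual metric, all these families have typical defect zero if and only if $T$ is Lebesgue null.*

Proof. The upper bounds follow from Theorem 3.1. Keleti, Máthé and Zindulka [11] proved that a compact metric space of Hausdorff dimension greater than an integer $p\ge1$ admits a Lipschitz map onto $[0,1]^p$. Together with Theorem 4.1 this gives (a). For (b), apply Theorem 4.1 to the identity map when $T$ has positive measure. ∎

For a slightly larger class of data the answer is complete. Call $f$ *nearly Lipschitz* if it satisfies (1) and, for every $\beta\in(0,1)$, the derivatives $f_t'(x)$ and $f_t''(x)$ are $\beta$-Hölder in $t$, uniformly for $x$ in bounded sets.

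**Theorem 4.2.** *Let $T$ be a compact subset of a Euclidean space and let $p\ge0$ be an integer. The following are equivalent:*

*(a) $T$ is a countable union of sets of Hausdorff dimension less than $p+1$;*

*(b) every nearly Lipschitz family, in every dimension $n$, has typical defect at most $p$.*

Proof. Assume (a). It suffices to prove (b) for the truncated families $\tilde f$ in (3.2). Such a family satisfies (2) for the metric

$$\tilde\rho(s,t)=|s-t|+\sup_x\big(|\tilde f_s'(x)-\tilde f_t'(x)|+\|\tilde f_s''(x)-\tilde f_t''(x)\|\big).$$

For every $\beta\in(0,1)$ we have $|s-t|\le\tilde\rho(s,t)\le C_\beta|s-t|^\beta$. Hence $\tilde\rho$ gives the same topology and the same Hausdorff dimensions as the Euclidean metric. By (a), $\mathcal H^{p+1}(T)=0$ for $\tilde\rho$, and Theorem 3.1 applies.

Suppose that (a) fails. By a theorem of Zindulka [18, Corollary 4.5], there is then a map of $T$ onto $[0,1]^{p+1}$ which is $\beta$-Hölder for every $\beta<1$. Theorem 4.1 shows that (b) fails. ∎

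**Remark 4.1.** For Lipschitz data one borderline case remains undecided here. If $\mathcal H^{p+1}(T)>0$ but every Lipschitz image of $T$ in $\mathbb R^{p+1}$ is null, we do not know whether the typical defect is always at most $p$. By [11], this case can occur only when $\dim_HT=p+1$.

## 5. Applications and examples

Our first application requires no bound on the size of $T$. It shows that a generic continuous perturbation of the values removes the defect.

**Theorem 5.1.** *Let $T$ be any compact metric space, and let $f$, $f'$, $f''$ be jointly continuous; assumption (2) is not required. There is a dense $G_\delta$ set of functions $z\in C(T)$ for which the family $f_t+z_t$ has typical defect zero.*

Proof. Let $\|\cdot\|_R$ be the $C^2$ norm on $\{|x|\le R\}$ and let $c_R=1+\sup_t\|f_t\|_R$. Add $\sum_{R=1}^\infty2^{-R}c_R^{-1}\|f_s-f_t\|_R$ to $\rho(s,t)$. This preserves the topology of $T$ and makes $f,f',f''$ Lipschitz in $t$, uniformly for $x$ in bounded sets. Any index that is active at some point for $f+z$ now belongs to one of the increasing compact sets

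$$Z_N(z)=\{t:z_s\le z_t+N\rho(s,t),\ \forall s\in T\},\qquad N=1,2,\dots$$

Let $O_N$ be the set of $z$ for which $Z_N(z)$ can be covered by finitely many open sets whose diameters have sum less than $1/N$. The graph of $Z_N(\cdot)$ is closed and $T$ is compact, so $O_N$ is open.

To see that $O_N$ is dense, let $z$ be $\ell$-Lipschitz and let $D$ be a finite $\delta$-net in $T$. Put

$$\tilde z=z-(\ell+N+1)\operatorname{dist}(\cdot,D).$$

If $t\notin D$ and $s$ is a nearest point of $D$, then $\tilde z_s-\tilde z_t>N\rho(s,t)$. Thus $Z_N(\tilde z)\subset D$ and $\tilde z\in O_N$. Also $\tilde z\to z$ as $\delta\to0$, and Lipschitz functions are dense in $C(T)$.

By Baire's theorem, $\bigcap O_N$ is dense. For $z$ in this set, $\mathcal H^1(\bigcup_NZ_N(z))=0$. Apply Theorem 3.1 with $m=0$ on this union and $m=n$ elsewhere. ∎

The second application is the case where each $f_t$ is affine.

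**Theorem 5.2.** *Let $Q\subset\mathbb R^{n+1}$ be a compact convex set with nonempty interior. Suppose that its extreme points form an $\mathcal H^{p+1}$-null set, where $p\in\{0,\dots,n\}$. Then $\mathcal H^n$-almost every boundary point of $Q$ lies in the relative interior of a face of dimension at least $\frac{n+1}{p+1}-1$. In particular, if the extreme points have zero length, the $n$-dimensional faces cover almost all of the boundary.*

Proof. Take $T=Q$ and $f_t(x)=\langle a,x\rangle-b$ for $t=(a,b)\in\mathbb R^n\times\mathbb R$. Let $m=p$ on the $G_\delta$ set of extreme points and $m=n$ elsewhere. The convex function $\omega(v)=\min\{b:(v,b)\in Q\}$ has conjugate $F$.

Let $v$ be an interior point of the projection of $Q$ to $\mathbb R^n$. Any $x\in\partial\omega(v)$ solves $(P_v)$. The set $T(x)$ is a face of $Q$ contained in the graph of $\omega$, and the projection maps it bijectively onto the set of active gradients.

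For almost every such $v$, Theorem 3.1 therefore gives a basic multiplier supported on extreme points of $Q$. Since $L^2=0$, (3.1) reads

$$n+1-|\tau|\le p|\tau|.$$

The smallest face containing $(v,\omega(v))=\sum\lambda_tt$ contains $\tau$, so its dimension is at least $|\tau|-1$. As $\omega$ is locally Lipschitz on the interior of the projection, the assertion holds almost everywhere on its graph over that interior. Finitely many such graphs, taken with different vertical directions, cover the boundary of $Q$. ∎

**Example 5.1.** Exceptional values of $v$ occur even for countable $T$. Let $T=\{0\}\cup\{\pm1/j:j\ge1\}$ and $f_t(x)=\frac14x^2-\frac12(x-t)^2$. Since $\operatorname{dist}(x,T)\le x^2$ for $|x|\le1$, the point $x=0$ solves $(P_0)$. The only active index is $0$, and $L^2(d)=-\frac14d^2$.

**Example 5.2.** Zero length does not force critical and weakly critical directions to agree for almost every $v$. Thus Corollary 3.1 is not explained by the necessary condition of [14].

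Enumerate the rationals of $(0,1)$ as $q_1,q_2,\dots$, and put

$$\psi(x)=\sum_{q_j<x}2^{-j},\qquad\theta(x)=\int_0^x\psi .$$

Let $T\subset[0,1]$ be the closure of $\psi(\mathbb R)$. It is null, because the jumps of $\psi$ leave gaps of total length $1$. For $f_t(x)=\frac12x^2+tx-\theta^*(t)$ we have $F(x)=\frac12x^2+\theta(x)$.

The numbers $v=x+\psi(x)$ with irrational $x\in(0,1)$ form a set of measure $1$. For such a $v$, the solution is $x$ and $T(x)=\{\psi(x)\}$, so every $d\ne0$ is weakly critical. However, (1.1) would give $\theta(x+\delta d)\le\theta(x)+\delta\psi(x)d$. This is impossible for $d\ne0$, since $\theta$ is convex on $\mathbb R$ and strictly convex on $(0,1)$.

## APPENDIX

**Proof of Lemma 2.1.** By homogeneity we may take all $\ell_i=1$. All mixed measures are nonnegative, so

$$n!\,M(u_1,\dots,u_n;\Omega)\le M(u_1+\dots+u_n;\Omega).$$

The right side is at most the volume of a ball of radius $n$. ∎

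**Proof of Lemma 2.2.** Write $\nu[u]=M(u,u_2,\dots,u_n;\cdot)$. By polarization, a mixed measure is a linear combination of the Monge–Ampère measures of sums of its entries. Hence $\nu[a]$ and $\nu[b]$ agree on the Borel subsets of any open set where the convex functions $a$ and $b$ agree.

We claim that $\nu[a](S)=\nu[b](S)$ if $a=b$ outside a compact set $S$. Take an open ball $D\supset S$. By the preceding paragraph, it suffices to show that $\partial a(D)=\partial b(D)$ for every such pair of functions.

Let $\zeta\in\partial a(x)$ with $x\in D$, and let $y$ minimize $b-\langle\zeta,\cdot\rangle$ on $\overline D$. If $y$ lies on the boundary of $D$, move it slightly towards $x$. This does not increase the value, because $b=a$ near $y$ and $x$ minimizes the convex function $a-\langle\zeta,\cdot\rangle$. We may therefore take $y\in D$, and then $\zeta\in\partial b(y)$. The claim follows by symmetry.

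By inner regularity we may assume that $\Omega$ is compact. Let $O\supset\Omega$ be bounded and open. Choose a $C^2$ function $\psi$ equal to $1$ on $\Omega$ and to $-1$ outside a compact set $S\subset O$. Choose a convex quadratic function $h$ such that $h+\psi$ is convex. For $\delta>0$ put

$$a=u+\delta(h+\psi),\qquad b=\tilde u+\delta h .$$

Then $\max\{a,b\}$ equals $a$ near $\Omega$ and equals $b$ outside $S$. Consequently

$$\nu[u](\Omega)\le\nu[a](\Omega)\le\nu[\max\{a,b\}](S)=\nu[b](S)\le\nu[\tilde u](O)+\delta\,\nu[h](O).$$

Let $\delta\to0$ and take the infimum over $O$. ∎
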